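\documentclass[12pt]{article}
\title{A 1.88-Approximation for Two-stage Metric Facility Location\\ with Recourse and Revocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{model}{Model}

\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
In two-stage facility location with recourse and revocation, a facility bought before the demand is known may be returned afterwards for a partial refund. For metric distances, explicitly listed scenarios and a uniform refund ratio, Jiang gave a $3.81$-approximation algorithm. We give a randomized $1.88$-approximation algorithm, which also allows every facility to have its own refund ratio. The guarantee is relative to the natural LP, and in expectation it holds separately for the first stage and for each scenario. It therefore extends to distributions given by a sampler, provided that recourse prices exceed the non-refundable first-stage prices by at most a polynomial factor. The same algorithm gives a $1.88$-approximation for metric facility location with ordered service installation costs.
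\end{abstract}

\section{Introduction}

\subsection{Facility location with recourse}
A planner often has to commit to facilities while the demand is known only as a distribution. In the two-stage stochastic uncapacitated facility location problem (SUFL), some facilities are bought in advance, a scenario is drawn, and further facilities may be bought at recourse prices. Every client is then connected to an open facility, and the aim is to minimize the expected total cost. All distances in this paper are metric.

Ravi and Sinha \cite{RS} gave a constant-factor approximation for SUFL by LP rounding. The factor was improved by Shmoys and Swamy \cite{SS}, then to $2.369$ by Srinivasan \cite{Sri}, and to $2.2975$ by Byrka and Srinivasan \cite{BS}. The primal-dual $1.86$-approximation of Ye and Zhang \cite{YZ} for dynamic facility location also applies to explicitly listed scenarios. With a single scenario the problem is ordinary facility location, which is hard to approximate below $1.463\ldots$ \cite{GK}. Hajiaghayi, Mahdian and Mirrokni \cite{HMM}, building on \cite{OAI}, recently attained that threshold for the single-scenario problem.

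\subsection{The model}
Jiang \cite{Jiang} added the option of returning a first-stage facility for a partial refund. Equivalently, one pays the non-refundable part in advance as a reservation, and pays the rest only in the scenarios that use the facility. We work with a slightly more general version.

\begin{model}[SUFL with recourse and revocation]\label{model}
Facilities $1,\dots,m$ and a set of clients lie in a metric space with distance $c$. In the first stage, facility $i$ may be reserved for $a_i$. Scenario $k$ then occurs with probability $P_k$ and specifies client demands $w_j^k$. In this scenario a reserved facility $i$ may be opened for $b_i^k$, and any facility $i$ may be opened by recourse for $f_i^k$. Client $j$ pays $w_j^k$ times its distance to the nearest open facility. All data are finite and nonnegative, and
\begin{equation}\label{order}
b_1^k\le b_2^k\le\dots\le b_m^k\qquad\text{for every scenario }k.
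\end{equation}
The goal is to minimize the reservation cost plus the expected second-stage cost.
\end{model}

The model of \cite{Jiang} is the case $a_i=\sigma f_i^0$ and $b_i^k=(1-\sigma)f_i^0$, where $f_i^0$ is the ground cost of facility $i$. Whenever $b_i^k$ does not depend on $k$, condition \eqref{order} holds after renumbering the facilities. In particular, each facility may have its own ratio $\sigma_i$.

Under the polynomial scenario assumption, meaning that the scenarios are listed in the input, Jiang gave approximation factors $5$ and $3.81$. Ignoring refunds and using a $\beta$-approximation for SUFL gives the factor $\beta/\sigma$ \cite{Jiang}, which deteriorates as $\sigma\to0$. We know of no published improvement on $3.81$ that holds for all $\sigma$.

Without recourse, Model~\ref{model} is facility location with ordered service installation costs. For that problem Shmoys, Swamy and Levi \cite{SSL} gave a $6$-approximation, and a $2.391$-approximation when installation costs do not depend on the location.

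\subsection{Our results}
\begin{enumerate}
\item Under the polynomial scenario assumption, we give a randomized $1.88$-approximation algorithm for Model~\ref{model} (Theorem~\ref{thm:main}). This improves the factor $3.81$. For facility location, it also answers the question in \cite{Jiang} about non-uniform refund ratios.
\item Our first stage does not look at the scenarios once the fractional reservations are known, and the expected cost is bounded scenario by scenario (Theorem~\ref{thm:round}). This gives expected ratio $1.88$ in the black-box model when $f_i^k\le\lambda a_i$ for a polynomially bounded $\lambda$ (Theorem~\ref{thm:box}).
\item We obtain a randomized $1.88$-approximation for metric facility location with ordered service installation costs (Theorem~\ref{thm:service}). This improves both factors of \cite{SSL} quoted above.
\end{enumerate}

The first stage scans the facilities in the order \eqref{order}. It reserves some of them independently at random. It spends the rest of each facility's budget on those outcomes of the scan in which the facility is farthest from all earlier reservations. From a client's point of view, either these outcomes are new ones for the client, or a substitute that is no more expensive is always reserved nearby. The second stage opens the independently sampled facilities, opens random substitutes where the sample has left a neighborhood empty, and finishes greedily.

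Several ingredients come from earlier work. The greedy algorithm is that of Jain, Mahdian, Markakis, Saberi and Vazirani \cite{JMMSV}. Replacing a facility by an earlier one in the cost order is an idea of \cite{SSL}. Independent sampling with a backup goes back to Chudak and Shmoys \cite{CS}, and rounding the stages online to Srinivasan \cite{Sri}. Making an opening depend on the distance to earlier openings is reminiscent of Meyerson's algorithm \cite{Mey}. Our neighborhoods, each consisting of the nearest unit of fractional opening, are those of iterative randomized rounding (see \cite{BGH}).

Section 2 prepares the LP solution and recalls the greedy algorithm. Section 3 gives the algorithm and its analysis, and Section 4 gives the two extensions. We write $(u)^+=\max\{u,0\}$, and the distance to the empty set is $\infty$.

\section{The LP and the greedy algorithm}

\subsection{The linear program}\label{sec:lp}
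We use the relaxation of \cite{Jiang}, with demands as weights. In scenario $k$, the index $j$ ranges over clients of positive demand.
\begin{align*}
\min\quad&\sum_i a_iy_i^0+\sum_kP_k\Big(\sum_i b_i^ky_i^k+\sum_i f_i^kz_i^k+\sum_{i,j}w_j^kc(i,j)x_{ij}^k\Big)\\
\text{s.t.}\quad&\sum_i x_{ij}^k=1,\qquad x_{ij}^k\le y_i^k+z_i^k,\qquad y_i^k\le y_i^0,\qquad x,y,z\ge0.
\end{align*}
Its value $\lp$ is at most the optimum $\opt$. We may assume that all variables are at most $1$. We call the expression in parentheses the \emph{fractional cost of scenario $k$}.

We cut a feasible solution into equal pieces. Let $L=10^4m$ and $L'=L+2m$. Make $\lfloor L'y_i^0\rfloor$ \emph{reserve copies} of facility $i$, all located at $i$. Order all reserve copies by the index of their facility, breaking ties in a fixed way.

The \emph{copies of scenario $k$} are, for each $i$, the first $\lfloor L'y_i^k\rfloor$ reserve copies of $i$ and $\lfloor L'z_i^k\rfloor$ new \emph{recourse copies} of $i$. The \emph{price} $b_p$ of such a copy $p$ is $b_i^k$ or $f_i^k$, respectively.

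For a client $j$ of scenario $k$, write $x_{ij}^k=x'_{ij}+x''_{ij}$ with $0\le x'_{ij}\le y_i^k$ and $0\le x''_{ij}\le z_i^k$. From the copies of the scenario, give $j$ exactly $\lfloor L'x'_{ij}\rfloor$ reserve copies and $\lfloor L'x''_{ij}\rfloor$ recourse copies of each $i$. These are at least $L'-2m=L$ copies in total. Let $N_j$ consist of $L$ of them.

Each copy has \emph{mass} $1/L$, and $\|M\|=|M|/L$ is the mass of a set $M$ of copies. The copies and the sets $N_j$ describe a feasible LP solution in which each variable is at most $L'/L=1.0002$ times its original value.

\subsection{The greedy algorithm}
We recall the algorithm of \cite{JMMSV} for clients with weights $w_j>0$ and facilities with prices, starting from a set $O$ of facilities that are already open.

A time $\tau$ increases from $0$, and $r_j=\min\{\tau,c(j,O)\}$. As soon as $\sum_jw_j(r_j-c(i,j))^+$ equals the price of a closed facility $i$, we add $i$ to $O$ and update the $r_j$. Ties are handled one at a time. The \emph{budget} $\alpha_j$ is the first time at which $c(j,O)\le\tau$. The algorithm stops when all budgets are determined, and it runs in polynomial time.

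\begin{lemma}\label{lem:greedy}
The prices paid by the greedy algorithm and the final connection cost sum to $\sum_jw_j\alpha_j$. Each $\alpha_j$ is at most the distance from $j$ to the initial set $O$. If some facility of price at most $b$ lies within distance $\Delta$ of a point $p$, then for every client $j$ and every nonempty set $J$ of clients,
\begin{equation}\label{pointwise}
\alpha_j\le c(p,j)+\Delta+\frac{b+2\sum_{j'\in J}w_{j'}c(p,j')}{\sum_{j'\in J}w_{j'}}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the prices paid so far plus $\sum_jw_jr_j$. An opening does not change this quantity. Between openings it grows at rate $\sum_{j:\alpha_j>\tau}w_j$. This proves the first claim, and the second is immediate.

Let $i$ be the facility in the third claim. At all times $\sum_{j'}w_{j'}(r_{j'}-c(i,j'))^+\le b$, the sum being zero once $i$ is open. At a time $\tau<\alpha_j$ we have $c(j,O)>\tau$, so $r_{j'}\ge\tau-c(p,j)-c(p,j')$ for all $j'$. Also $c(i,j')\le\Delta+c(p,j')$. Hence
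\[
\sum_{j'\in J}w_{j'}\big(\tau-c(p,j)-\Delta-2c(p,j')\big)\le b.
\]
Let $\tau\uparrow\alpha_j$. If $\alpha_j=0$ there is nothing to prove.
\end{proof}

\section{A better approximation algorithm}
Fix the constants
\[
t=1.15,\qquad \theta=0.727,\qquad \rho=1.879,\qquad s=te^{-t}=0.36413\ldots.
\]
Note that $t+2s<\rho$. A \emph{coin} is an independent trial that succeeds with probability $1-e^{-t/L}\le t/L$. It can be sampled exactly from fair bits in expected polynomial time.

\subsection{The first stage}
Start with no reservations, and process the reserve copies in order. For copy $p$, do the following.

\medskip\noindent\textbf{(1)} Let $Y_p$ be the distance from $p$ to the facilities reserved so far. Draw an independent uniform label from $\{1,\dots,10^4L\}$. Call $p$ \emph{selected} if the pair $(Y_p,\text{label})$ is lexicographically at least a fixed cutoff $(R_p,l_p)$. Let $W_p$ denote this event.

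\smallskip\noindent\textbf{(2)} Toss a coin, and call $p$ \emph{hit} if it succeeds.

\smallskip\noindent\textbf{(3)} If $p$ is selected or hit, reserve its facility.

\medskip
The cutoffs are chosen before the run, so that
\begin{equation}\label{calib}
0.728/L\le\Pr[W_p]\le0.729/L.
\end{equation}
The value $R_p=\infty$ is allowed.

We find the cutoffs in order. Once the earlier ones are fixed, the pair in step (1) can be sampled by simulating the earlier steps. It takes at most $(m+1)10^4L$ values, each with probability at most $10^{-4}/L$. Thus some cutoff gives a probability in $[0.7284/L,\,0.7286/L]$. We estimate the probabilities for all cutoffs to within $10^{-4}/L$, and choose a cutoff whose estimate lies in $[0.7282/L,\,0.7288/L]$. There are $O(m^2)$ reserve copies. By Hoeffding's inequality and a union bound, $\mathrm{poly}(m,\log(1/\delta))$ simulations give \eqref{calib} for all of them with probability at least $1-\delta$.

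From now on the cutoffs are fixed and satisfy \eqref{calib}. All probabilities refer to a fresh run.

The \emph{substitute} of a reserve copy $p$ is a nearest facility among those reserved by the end of $p$'s step. Let $\Delta_p$ be its distance from $p$, with $\Delta_p=\infty$ if there is none. By \eqref{order}, the substitute costs no more to open than the facility of $p$, in every scenario. The definition of $W_p$ gives two properties.
\begin{itemize}
\item[(P1)] Always $\Delta_p\le R_p$, and $\Delta_p=0$ on $W_p$.
\item[(P2)] On $W_p$, every earlier copy $q$ that is hit or selected has $c(p,q)\ge R_p$.
\end{itemize}
The substitute of a recourse copy is its own facility, opened by recourse. For these copies we put $\Delta_p=R_p=0$.

\subsection{The second stage}
Suppose that scenario $k$ occurs. If it has no demand, do nothing. Otherwise, define the \emph{ball} of each copy $p$ of the scenario to be the $L$ copies of the scenario nearest to $p$, with ties broken in a fixed way.

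\medskip\noindent\textbf{(1)} Toss a coin for each recourse copy to decide whether it is hit. Reserve copies keep their first-stage coins. Open the facility of every hit copy of the scenario.

\smallskip\noindent\textbf{(2)} Toss a new coin for each copy of the scenario, and call the copy \emph{marked} if it succeeds. Call a copy \emph{blocked} if its ball contains a hit copy. Open the substitute, if there is one, of every marked copy that is not blocked.

\smallskip\noindent\textbf{(3)} Run the greedy algorithm from the facilities opened so far. The price of $i$ is $\min\{b_i^k,f_i^k\}$ if $i$ is reserved, and $f_i^k$ otherwise.

\subsection{Analysis}

\subsubsection{Opening costs}
Each reserve copy is hit or selected with probability at most $(t+0.729)/L=\rho/L$. Therefore
\begin{equation}\label{first}
\E[\text{reservation cost}]\le1.0002\,\rho\sum_ia_iy_i^0.
\end{equation}
Fix a scenario and omit its index. A copy is unblocked with probability $e^{-t}$, independently of its mark. Summing over the copies of the scenario, the second stage satisfies
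\begin{equation}\label{steps}
\E[\text{cost of steps (1) and (2)}]\le\frac{t+s}{L}\sum_pb_p.
\end{equation}

The remaining cost is $\sum_jw_j\alpha_j$. The budgets are random variables on the finite space of outcomes $\omega$ of the labels and coins. For $p\in N_j$ define the number
\[
g_{jp}=\max_\omega\big(\alpha_j(\omega)-3c(p,j)-\Delta_p(\omega)\big)^+.
\]
Different clients may attain their maxima in different outcomes. Nevertheless, a single price pays for all of them.

\begin{lemma}\label{lem:charge}
For every copy $p$ of the scenario, $\sum_{j:p\in N_j}w_jg_{jp}\le b_p$.
\end{lemma}
\begin{proof}
Let $J=\{j:p\in N_j,\ g_{jp}>0\}$, and suppose it is nonempty. For each $j\in J$, apply \eqref{pointwise} to the substitute of $p$ in an outcome attaining $g_{jp}$. This gives
\[
g_{jp}+2c(p,j)\le\frac{b_p+2\sum_{j'\in J}w_{j'}c(p,j')}{\sum_{j'\in J}w_{j'}}.
\]
Multiply by $w_j$ and sum over $J$.
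\end{proof}

It remains to bound $\E[\alpha_j]$ in terms of the distances to $N_j$ and the numbers $g_{jp}$.

\subsubsection{The selections seen by one client}
Fix a client $j$, and write $N=N_j$, $\alpha=\alpha_j$, $d_p=c(p,j)$ and $g_p=g_{jp}$. Order $N$ as in the first stage, with the recourse copies last. Let $U$ be the event that no copy in $N$ is hit, so that $\Pr[U]=e^{-t}$. Put
\[
h=\tfrac15\max_\omega\alpha(\omega),\qquad T(\ell)=\|\{p\in N:d_p>\ell\}\|.
\]
Lemma~\ref{lem:greedy}, property (P1) and the definition of $g_p$ give the following facts, where $p\in N$.
\begin{itemize}
\item[(F1)] If a copy $q$ of the scenario is hit, then $\alpha\le c(q,j)$.
\item[(F2)] If $p$ is selected, then $\alpha\le3d_p+g_p$.
\item[(F3)] If $p$ is marked and not blocked, then $\alpha\le d_p+R_p$.
\item[(F4)] $5h\le3d_p+g_p+R_p$.
\end{itemize}
For $p\in N$ define the deterministic quantities
\[
D_p=\max\{h,d_p\},\qquad e_p=D_p-d_p,\qquad \eps_p=(R_p-d_p-D_p)^+.
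\]
Then
\begin{equation}\label{foure}
4e_p\le g_p+\eps_p.
\end{equation}
This follows from (F4) if $d_p\le h$, and otherwise $e_p=0$.

Call $p$ \emph{separated} if $\eps_p>0$. Only reserve copies can be separated. For a separated copy let
\[
\beta_p=\Pr[\text{some earlier copy of $N$ is hit}\mid W_p],
\]
and for every other copy let $\beta_p=1$. Split the mass of $p$ into
\[
\mu(p)=(1-\beta_p)/L\qquad\text{and}\qquad\nu(p)=\beta_p/L,
\]
and extend $\mu$ and $\nu$ additively to subsets of $N$. If $\eps_p=\infty$, then $\nu(p)=0$ by (P2); we use the convention $0\cdot\infty=0$.

The mass $\mu$ measures the selections that can help when $U$ occurs. Define
\[
\kappa(v)=1-\frac\theta t\big(e^{t(1-v)}-1\big).
\]

\begin{lemma}\label{lem:cover}
Let $\Gamma\subseteq N$ be a set of separated copies with $R_p>d_p+d_q$ for all $p,q\in\Gamma$. Then
\[
\Pr[\text{no copy of $\Gamma$ is selected}\mid U]\le\kappa(1-\mu(\Gamma)).
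\]
\end{lemma}
\begin{proof}
By (P2) and the triangle inequality, the events $W_p$ for $p\in\Gamma$ are pairwise disjoint. Let $p\in\Gamma$ be the $n$th copy of $N$. The hit coins of $p$ and of the later copies are independent of $W_p$ and the earlier coins taken together. Hence
\[
\Pr[W_p\mid U]=\Pr[W_p](1-\beta_p)e^{t(n-1)/L}\ge\theta\mu(p)e^{tn/L},
\]
where we used \eqref{calib} and $\theta e^{t/L}\le0.728$. The $\mu$-mass of the copies of $\Gamma$ up to and including $p$ is at most $n/L$. So the sum of these probabilities is at least $\theta\int_0^{\mu(\Gamma)}e^{tu}\,du=1-\kappa(1-\mu(\Gamma))$.
\end{proof}

On the mass $\nu$, the radius $R_p$ cannot often be much larger than $d_p+D_p$.

\begin{lemma}\label{lem:excess}
$\displaystyle\sum_{p\in N}\nu(p)\eps_p\le\frac1\theta\int_h^\infty\big(1-e^{-tT(\ell)}\big)\,d\ell$.
\end{lemma}
\begin{proof}
For $\ell\ge h$ let $\Gamma=\{p\in N:D_p\le\ell<D_p+\eps_p\}$. Its members are separated and satisfy $d_p\le\ell$ and $R_p>d_p+\ell$. By (P2), their events $W_p$ are pairwise disjoint. Again by (P2), on such an event every earlier hit copy $q\in N$ has $d_q>\ell$. Therefore
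\[
\theta\nu(\Gamma)\le\sum_{p\in\Gamma}\beta_p\Pr[W_p]
\le\Pr[\text{some $q\in N$ with $d_q>\ell$ is hit}]=1-e^{-tT(\ell)}.
\]
Integrate over $\ell$.
\end{proof}

\subsubsection{Numerical inequalities}
Define the following functions on $[0,1]$:
\begin{align*}
A(u)&=e^{-t}(e^{tu}-1),\\
K(v)&=\big(\min\{1.15v-0.059,\ 0.98v+0.055,\ 1\}\big)^+,\\
F(v)&=\max_{0\le u\le v}K(u)e^{-tu},\\
H(v)&=e^{-t}\big(3K(v)+2F(v)\big),\\
Q(u)&=s\Big(\frac3{2\theta}+1-u\Big)(1-e^{-tu}),\\
\chi(u)&=\min\{u/3,\ 0.0075\}.
\end{align*}
The functions $K$, $F$ and $\chi$ are nondecreasing, and $K$ is $t$-Lipschitz.

\begin{lemma}\label{lem:num}
For $0\le u\le v\le1$:
\begin{itemize}
\item[(a)] $\kappa(v)\le K(v)$ and $F(v)\le0.335$;
\item[(b)] $A(u)+H(v)+\frac23\chi(u)\le\rho u+4s(v-u)$;
\item[(c)] $2.005A(u)+Q(u)\le\rho u+\chi(u)$ and $A(u)+Q(u)\le\rho u$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $\kappa$ is concave and at most $1$ on $[0,1]$. Its tangent of slope $a$ has intercept
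\[
1-a+\big(\theta-a+a\ln(a/\theta)\big)/t.
\]
This equals $-0.0592\ldots$ for $a=1.15$ and $0.0544\ldots$ for $a=0.98$. Thus $\kappa\le K$. The function $(0.98v+0.055)e^{-tv}$ has its maximum at $v=1/t-0.055/0.98$, with value below $0.3345$. This bounds $F$.

(b) Let $v_0=59/1150$. If $v\le v_0$, then $H(v)=0$, and the claim follows from $A(u)\le u$ and $\chi(u)\le u/3$.

Let $v\ge v_0$. Since $\frac23\chi\le0.005$ and $A$ is convex, it suffices to treat $u=0$ and $u=v$, that is, to prove
\begin{equation}\label{ends}
H(v)+0.005\le4sv\qquad\text{and}\qquad A(v)+H(v)+0.005\le\rho v.
\end{equation}
The function $(1.15v-0.059)e^{-tv}$ is concave on $[0,1]$. Taking its tangents at $0.3$ and $0.65$, rounding their coefficients up, and using (a), we obtain
\[
F(v)\le\bar F(v):=\min\{0.582v+0.029,\ 0.17v+0.216,\ 0.335\}.
\]
In particular, $3K(v)+2F(v)\le4.614v-0.119\le4tv-0.105$. This gives the first inequality in \eqref{ends}.

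For the second, consider $\rho v-A(v)-e^{-t}(3K(v)+2\bar F(v))$. It is concave between consecutive breakpoints of $K$ and $\bar F$. Its values at the breakpoints and endpoints, rounded down, are
\[
\begin{array}{c|cccccc}
v&59/1150&187/412&57/85&7/10&27/28&1\\\hline
\text{value}&0.039&0.010&0.006&0.007&0.006&0.033
\end{array}
\]
All of them exceed $0.005$.

(c) Since $t(1+3/(2\theta))<3.523$, the quantity $2.005A(u)+Q(u)-\rho u$ is at most
\[
\Phi(u)=2.005A(u)+e^{-t}(3.523-tu)(1-e^{-tu})-\rho u.
\]
The second derivative
\[
\Phi''(u)=t^2e^{-t}\big(2.005e^{tu}-(5.523-tu)e^{-tu}\big)
\]
is increasing on $[0,1]$ and negative at $0.11$. So $\Phi$ is concave up to a point beyond $0.11$, and convex afterwards. We have
\begin{gather*}
\Phi(0)=0,\qquad\Phi'(0)=0.133\ldots,\qquad\Phi(1)=0.0046\ldots,\\
\Phi(0.11)=0.0067\ldots,\qquad\Phi'(0.11)=-0.0039\ldots.
\end{gather*}
On the concave part, the tangents at $0$ and $0.11$ show that $\Phi\le\chi$. On the convex part $\chi=0.0075$, and $\Phi$ is below this value at both ends. This proves the first inequality. The second follows because $\chi(u)\le su\le A(u)$.
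\end{proof}

\subsubsection{The expected budget of a client}

\begin{lemma}\label{lem:client}
$\displaystyle\E[\alpha]\le\frac1L\sum_{p\in N}(\rho d_p+sg_p)$.
\end{lemma}
\begin{proof}
If $\alpha>\ell$, then by (F1) no copy of $N$ within distance $\ell$ of $j$ is hit. Thus
\[
\Pr[\alpha>\ell\text{ and not }U]\le e^{-t(1-T(\ell))}-e^{-t}=A(T(\ell)).
\]
Since $\alpha\le5h$, it follows that
\begin{equation}\label{split}
\E[\alpha]\le\int_0^\infty A(T(\ell))\,d\ell+e^{-t}\int_0^{5h}\Pr[\alpha>r\mid U]\,dr.
\end{equation}
Define
\begin{align*}
V(\ell)&=1-\mu\{p:d_p\le\ell\}=T(\ell)+\nu\{p:d_p\le\ell\},\\
B(r)&=\mu\{p:3d_p\le r<3d_p+g_p\}.
\end{align*}
The function $V$ is nonincreasing, $T\le V\le1$, and
\begin{equation}\label{ints}
\int_0^h(V(\ell)-T(\ell))\,d\ell=\sum_p\nu(p)e_p,\qquad\int_0^\infty B(r)\,dr=\sum_p\mu(p)g_p.
\end{equation}
We bound the last integrand in \eqref{split} in two ranges. In both we write $r=3\ell$.

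\medskip\noindent\emph{The range $0\le r<3h$.}
Let $\Gamma$ consist of the separated copies with $3d_p+g_p\le r$. They satisfy $d_p\le h$ and $R_p>d_p+h$, so Lemma~\ref{lem:cover} applies. Moreover, $\mu(\Gamma)=1-V(\ell)-B(r)$. By (F2) and Lemma~\ref{lem:num}(a),
\begin{equation}\label{low}
\Pr[\alpha>r\mid U]\le K(V(\ell))+tB(r).
\end{equation}

\medskip\noindent\emph{The range $3h\le r<5h$.}
Here we also use the marks. Partition the copies of $N$ with $d_p\le\ell$ into
\[
M=\{p:d_p\le\ell,\ d_p+R_p\le r\},\qquad M'=\{p:d_p\le\ell,\ d_p+R_p>r\},
\]
and put $n(r)=\nu(M')$. Consider the two sets
\begin{align*}
\Gamma_1&=\{p\text{ separated}:d_p\le h,\ 3d_p+g_p\le r\},\\
\Gamma_2&=\{p\in M':3d_p+g_p\le r\}.
\end{align*}
Lemma~\ref{lem:cover} applies to $\Gamma_1$ as before. It also applies to $\Gamma_2$, because every $p\in M'$ has $R_p>3\ell-d_p\ge d_p+\ell$ and $D_p\le\ell$. Their masses satisfy
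\[
1-\mu(\Gamma_1)\le V(h)+B(r),\qquad
1-\mu(\Gamma_2)\le T(\ell)+\|M\|+n(r)+B(r).
\]
Let $\mathcal E$ be the event that no copy of $\Gamma_1\cup\Gamma_2$ is selected and no copy of the scenario within distance $r$ of $j$ is hit. Using the better of the two sets, we get
\begin{equation}\label{probE}
\Pr[\mathcal E\mid U]\le K(v)+tB(r),\qquad\text{where }v=\min\{V(h),\ T(\ell)+\|M\|+n(r)\}.
\end{equation}

Next we bound the mass $Z$ of the blocked copies in $M$. Fix $p\in M$. The copies $q\in N$ with $d_q\le r-2d_p$ lie within distance $r-d_p$ of $p$, and there are $L(1-T(r-2d_p))$ of them. Hence at most $L\,T(r-2d_p)$ members of the ball of $p$ are farther than $r-d_p$ from $p$. On $\mathcal E$, only these members can be hit. Conditioning on $U$ only forces some coins to fail. Therefore
\begin{equation}\label{blocked}
\E[Z\mathbf 1_{\mathcal E}\mid U]\le\zeta(r):=\frac1L\sum_{p\in N:\,d_p\le\ell}\big(1-e^{-tT(r-2d_p)}\big).
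\end{equation}

By (F1)--(F3), if $\alpha>r$, then $\mathcal E$ occurs and no unblocked copy of $M$ is marked. The events $U$ and $\mathcal E$ and the set of blocked copies do not depend on the marks. Given all other random choices, the probability that no unblocked copy of $M$ is marked equals $e^{-t(\|M\|-Z)}$, which is at most $e^{-t\|M\|}+tZ$. So \eqref{probE} and \eqref{blocked} give
\[
\Pr[\alpha>r\mid U]\le K(v)e^{-t\|M\|}+tB(r)+t\zeta(r).
\]
Since $K\le1$, $\|M\|+n(r)\ge v-T(\ell)$ and $v\le V(h)$,
\[
K(v)e^{-t\|M\|}\le K(v)e^{-t(\|M\|+n(r))}+tn(r)\le F(V(h))e^{tT(\ell)}+tn(r).
\]
With $F\le0.335$, we conclude that
\begin{equation}\label{high}
\Pr[\alpha>r\mid U]\le F(V(h))+0.335\big(e^{tT(\ell)}-1\big)+t\big(B(r)+n(r)+\zeta(r)\big).
\end{equation}

\medskip\noindent\emph{Integration.}
A copy $p$ contributes to $n(r)$ only if $3D_p\le r<d_p+R_p$. This interval has length at most $(\eps_p-2e_p)^+$. It contributes to $\zeta(r)$ only if $r\ge3D_p$, and then $r-2d_p\ge D_p$. For $\ell\ge h$, the copies with $D_p\le\ell$ have mass $1-T(\ell)$. Thus
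\begin{equation}\label{nzeta}
\int_{3h}^{5h}n(r)\,dr\le\sum_p\nu(p)(\eps_p-2e_p)^+,\qquad
\int_{3h}^{5h}\zeta(r)\,dr\le\int_h^\infty(1-T)(1-e^{-tT})\,d\ell.
\end{equation}
Here and below, $T$ and $V$ are evaluated at $\ell$.

Substitute \eqref{low} and \eqref{high} into \eqref{split}. Using \eqref{ints}, \eqref{nzeta} and $h\,F(V(h))\le\int_0^hF(V)\,d\ell$, we obtain
\begin{align*}
\E[\alpha]\le{}&\int_0^h\big(A(T)+H(V)\big)\,d\ell+\int_h^\infty A(T)\,d\ell+1.005\int_h^{5h/3}A(T)\,d\ell\\
&+s\sum_p\mu(p)g_p+s\sum_p\nu(p)(\eps_p-2e_p)^++s\int_h^\infty(1-T)(1-e^{-tT})\,d\ell.
\end{align*}
By Lemma~\ref{lem:num}(b) and \eqref{ints}, the first integral is at most
\[
\rho\int_0^hT\,d\ell-\frac23\int_0^h\chi(T)\,d\ell+s\sum_p\nu(p)\,4e_p.
\]
Inequality \eqref{foure} implies
\[
4e_p+(\eps_p-2e_p)^+\le g_p+\tfrac32\eps_p.
\]
Indeed, the left side is $4e_p$ if $\eps_p\le2e_p$, and it is $2e_p+\eps_p\le(g_p+\eps_p)/2+\eps_p$ otherwise. We bound $\sum_p\nu(p)\eps_p$ by Lemma~\ref{lem:excess} and recall that $\mu(p)+\nu(p)=1/L$. This gives
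\begin{align*}
\E[\alpha]\le{}&\frac sL\sum_pg_p+\rho\int_0^hT\,d\ell-\frac23\int_0^h\chi(T)\,d\ell\\
&+\int_h^{5h/3}\big(2.005A(T)+Q(T)\big)\,d\ell+\int_{5h/3}^\infty\big(A(T)+Q(T)\big)\,d\ell.
\end{align*}
By Lemma~\ref{lem:num}(c), the second line is at most $\rho\int_h^\infty T\,d\ell+\int_h^{5h/3}\chi(T)\,d\ell$. Since $\chi(T(\ell))$ is nonincreasing, $\int_h^{5h/3}\chi(T)\,d\ell\le\frac23\int_0^h\chi(T)\,d\ell$. Finally, $\int_0^\infty T\,d\ell=\frac1L\sum_pd_p$, which completes the proof.
\end{proof}

\subsubsection{The approximation factor}
Multiply Lemma~\ref{lem:client} by $w_j$, sum over the clients, and apply Lemma~\ref{lem:charge}. Together with \eqref{steps}, this bounds the expected second-stage cost of the scenario by
\[
\frac{t+2s}{L}\sum_pb_p+\frac\rho L\sum_jw_j\sum_{p\in N_j}c(p,j).
\]
This is at most $1.0002\,\rho$ times the fractional cost of the scenario. Since $1.0002\,\rho<1.8794$, and in view of \eqref{first}, we have proved the following.

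\begin{theorem}\label{thm:round}
For Model~\ref{model}, given the metric, the order of the facilities and a vector $y^0\in[0,1]^m$, one can compute a randomized reservation rule in expected time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, the rule has both of the following properties.
\begin{enumerate}
\item Its expected reservation cost is at most $1.8794\sum_ia_iy_i^0$.
\item For every scenario and every fractional second-stage solution that is feasible with $y^0$, our second stage has expected cost at most $1.8794$ times the fractional cost of the scenario.
\end{enumerate}
\end{theorem}

When the scenarios are listed, we solve the LP, run the first stage, and compute the second stage of every scenario. The cost of the resulting solution can be evaluated exactly. By Markov's inequality, it is at most $1.88\,\lp$ with probability at least $1-1.8794/1.88$, a positive constant. We repeat the rounding $O(\log(1/\delta))$ times and keep the best solution.

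\begin{theorem}\label{thm:main}
Under the polynomial scenario assumption, there is a randomized algorithm for metric SUFL with recourse and revocation (Model~\ref{model}) that returns a solution of cost at most $1.88\,\lp\le1.88\,\opt$ with probability at least $1-\delta$. Its expected running time is polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

\section{Other models}

\subsection{The black-box model}
Suppose that the distribution is available only through a sampler, and that $f_i^k\le\lambda a_i$ for all $i$ and $k$, where $\lambda\ge1$ is known. The output is now a first-stage decision together with a procedure for the second stage.

We use the theorem on repeated sample average approximation of Charikar, Chekuri and P\'al \cite{CCP}. It concerns minimizing $C(y)+\E_k[q(y,k)]$ over a finite set $X$ containing $0$, where the costs are nonnegative, $C(0)=0$, and
\[
0\le q(0,k)-q(y,k)\le\lambda C(y).
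\]
Suppose that the problem can be approximated within a factor $\beta$ when the distribution is an explicit list of samples. Then $\mathrm{poly}(\lambda,1/\xi,\log|X|,\log(1/\delta))$ samples suffice to find a $(1+O(\xi))\beta$-approximate minimizer with probability at least $1-\delta$.

Take a small constant $\xi$, let $G=\lceil2m/\xi\rceil$, and put $X=\{0,1/G,\dots,2\}^m$. Let $C(y)=\sum_ia_iy_i$, and let $q(y,k)$ be the least fractional cost of scenario $k$ given $y^0=y$. The displayed condition holds because reserved openings can be replaced by recourse openings.

For a list of samples, solve the LP and set $y_i=\lfloor(G+2m)y_i^0\rfloor/G$. The construction of Section~\ref{sec:lp}, with $G$ in place of $L$, shows that this loses a factor of at most $1+\xi$. Since $X$ contains $\{0,1\}^m$, the true minimum over $X$ is at most $\opt$. So we find a vector of value at most $(1+O(\xi))\opt$. We cap its coordinates at $1$ and apply Theorem~\ref{thm:round}, solving the second-stage LP when the scenario is revealed. A sufficiently small $\xi$ gives the following.

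\begin{theorem}\label{thm:box}
Consider Model~\ref{model} with a sampler for the scenarios and $f_i^k\le\lambda a_i$ for all $i,k$. In expected time polynomial in the input size, $\lambda$ and $\log(1/\delta)$, one can compute a randomized two-stage policy that, with probability at least $1-\delta$, has expected cost at most $1.88\,\opt$.
\end{theorem}

\subsection{Service installation costs}
In the problem of \cite{SSL}, opening facility $i$ costs $a_i$, and installing service $k\in\{1,\dots,S\}$ at an open facility $i$ costs $h_i^k$. Each client must be connected to a facility that offers the service it requests. The installation costs are \emph{ordered} if one numbering of the facilities makes $h_i^k$ nondecreasing in $i$ for every $k$.

Make each service a scenario of probability $1/S$ containing the clients of that service, with demands multiplied by $S$. Set $b_i^k=Sh_i^k$ and $f_i^k=S(a_i+h_i^k)$. Every solution of the installation problem is a solution of Model~\ref{model} of the same cost. Conversely, each recourse opening can be replaced by a reservation and an ordinary opening at no extra cost. Theorem~\ref{thm:main} now applies.

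\begin{theorem}\label{thm:service}
Metric facility location with ordered service installation costs has a randomized $1.88$-approximation algorithm.
\end{theorem}

\section{Concluding Remarks}
The factor $1.88$ is independent of the refund ratios. It is below the factors $2.369$ and $2.2975$ obtained by LP rounding for the model without refunds, but it does not quite reach the $1.86$ of \cite{YZ} for that special case. The lower bound $1.463\ldots$ of \cite{GK} applies to Model~\ref{model}, and we do not know the true threshold.

One source of loss is visible in the first stage. Once every outcome has a reserved facility near a copy, the selections of that copy may be of no use to its clients. A rule that moves gradually from selecting the worst outcomes to independent sampling might do better. It would also be interesting to know whether the same way of choosing reservations gives a ratio independent of $\sigma$ for the Steiner tree problem of \cite{Jiang}.

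\begin{thebibliography}{99}
\bibitem{BGH} J.~Byrka, Y.~Guo, Y.~S.~Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan and Z.~Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.
\bibitem{BS} J.~Byrka and A.~Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. \emph{SIAM J. Discrete Math.} 32(1):44--63, 2018.
\bibitem{CCP} M.~Charikar, C.~Chekuri and M.~P\'al. Sampling bounds for stochastic optimization. In \emph{APPROX--RANDOM}, 257--269, 2005.
\bibitem{CS} F.~A.~Chudak and D.~B.~Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. \emph{SIAM J. Comput.} 33(1):1--25, 2003.
\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility location algorithms. \emph{J. Algorithms} 31(1):228--248, 1999.
\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
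\bibitem{JMMSV} K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi and V.~V.~Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. \emph{J. ACM} 50(6):795--824, 2003.
\bibitem{Jiang} H.~Jiang. Two-stage optimization with recourse and revocation. arXiv:1610.06701, 2016.
\bibitem{Mey} A.~Meyerson. Online facility location. In \emph{FOCS}, 2001.
\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, \url{https://github.com/openai/math}, 2026.
\bibitem{RS} R.~Ravi and A.~Sinha. Hedging uncertainty: approximation algorithms for stochastic optimization problems. \emph{Math. Program.} 108(1):97--114, 2006.
\bibitem{SS} D.~B.~Shmoys and C.~Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. \emph{J. ACM} 53(6):978--1012, 2006.
\bibitem{SSL} D.~B.~Shmoys, C.~Swamy and R.~Levi. Facility location with service installation costs. In \emph{SODA}, 2004.
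\bibitem{Sri} A.~Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. In \emph{SODA}, 2007.
\bibitem{YZ} Y.~Ye and J.~Zhang. An approximation algorithm for the dynamic facility location problem. In \emph{Combinatorial Optimization in Communication Networks}, Springer, 2006.
\end{thebibliography}

\end{document}
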